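# StarHAC: Hierarchical Agglomerative Clustering in a Nearly Optimal Number of Local Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

TeraHAC computes a $(1+\epsilon)$-approximate average-linkage dendrogram by repeatedly partitioning a graph and making locally checkable *good* merges inside each part. No nontrivial bound on its number of rounds was known. We show that with its original partitioning method it can need $n/4$ rounds, and we give a provably fast instantiation, StarHAC.

For maximum degree $d$ and similarity threshold $t$, StarHAC finishes all but an expected $\delta$ fraction of the vertices in
$$O\big(\epsilon^{-1}\log(1/t)\log(d/t)+\log(1/\delta)\big)$$
rounds, whatever the size of the graph. For $d\ge 10/t$, we prove that the first term is optimal among all local algorithms, up to an $O(\log\log d)$ factor.

A variant computes the entire dendrogram of an arbitrary graph with strongly sublinear memory per machine. For constant $\epsilon$ and polynomial aspect ratio it takes $O(\log^2 n)$ MPC rounds, improving on the $O(\log^3 n)$ rounds of ParHAC.

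## 1 Introduction

Average-linkage hierarchical agglomerative clustering (HAC) starts from singleton clusters and keeps merging the two clusters of largest average similarity. The exact algorithm is P-complete [7]. Scalable implementations therefore compute a $(1+\epsilon)$-approximation, in which each merge only has to be within a factor $1+\epsilon$ of the best one.

There are two main parallel algorithms for this problem on graphs. ParHAC [7] processes the similarity scales one at a time, and all clusters wait for the slowest one at each scale. For constant $\epsilon$ and polynomial aspect ratio it has three nested loops of $O(\log n)$ iterations each. This gives $O(\log^3 n)$ rounds and $O(\log^4 n)$ depth.

TeraHAC, due to Dhulipala, Lee, Łącki and Mirrokni [8], removes the waiting. They found a local condition under which a merge can be made immediately, so different regions of the graph can work at different scales. In their experiments TeraHAC used at most 17 rounds on graphs of up to eight trillion edges.

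Their paper leaves two questions about this behavior open. Can the number of rounds be bounded, perhaps for a suitable partitioning method? And can the algorithm compute the entire dendrogram efficiently, rather than only the merges above a threshold $t$?

### 1.1 Our Contribution

We answer both questions and show that the answer to the first is nearly the best possible for a local algorithm. Throughout, weights lie in $(0,1]$ and degrees are at most $d$. We write
$$\ell=\epsilon^{-1}\ln(1/t),$$
which is roughly the number of similarity scales above the threshold.

**A bound on the number of rounds.** StarHAC is TeraHAC with a random partition into stars and a particular choice of merges within each star. That choice meets the specification that [8] gives for its SubgraphHAC subroutine, on all clusters above the threshold. Every part contains $O(d/t)$ input vertices.

After $O(\ell\log(d/t))$ rounds, the expected fraction of unfinished vertices decays geometrically (Theorem 1). The algorithm therefore terminates in $O(\ell\log(d/t)+\log n)$ rounds with high probability. The size of the graph enters only additively.

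**The entire dendrogram.** For weights in $[1/W,1]$, a batched variant computes the entire dendrogram in $O(\epsilon^{-2}\log(nW)\log n)$ MPC rounds (Theorem 2). It uses linear total memory and $n^{\sigma}$ memory per machine, for any constant $\sigma>0$, and needs no degree bound. In the setting of [7], it also lowers the parallel depth from $O(\log^4 n)$ to $O(\log^3 n)$.

**A nearly matching lower bound.** Consider any randomized algorithm that makes good merges and looks a constant number of hops in the current cluster graph per round. For $d\ge10/t$, it needs
$$\Omega(\ell\log d/\log\log d)$$
rounds to bring the expected unfinished fraction below $d^{-\ell}$ (Theorem 3). StarHAC does this in $O(\ell\log d)$ rounds. So the number of scales and the cost of breaking symmetry within a scale must multiply.

**The partitioning method matters.** With affinity partitioning, as in [8], TeraHAC can take $n/4$ rounds even when all weights lie in $[3/4,1]$ (Theorem 4).

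The upper bounds come from a convex potential. Merging averages similarities, so a convex function of the similarities registers both the disappearance of heavy edges and the growth of clusters. ParHAC pays for these two kinds of progress in separate loops.

The lower bound stacks copies of the cluster-tree graphs of Kuhn, Moscibroda and Wattenhofer [13]. Each copy is padded to a regular graph. The padding can be recognized only from the outcome of the preceding copy.

### 1.2 Further Related Work

ParHAC [7] is the closest earlier algorithm. From it we take random centers, proposals from smaller to larger clusters, and (in the batched variant) the acceptance of a prefix of the proposals. Random proposals go back to Israeli and Itai [10]. DynHAC [16] runs TeraHAC on a random star partition in which a cluster joins its most similar center, and reports few rounds empirically. Our sampling distribution, our rule for reserving approximation slack, and the analysis are different.

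Approximate HAC takes near-linear time sequentially [6]. RAC [15] is exact and can take linearly many rounds. Affinity clustering [2] and SCC [14] use few rounds but do not approximate HAC. Bateni et al. give further hardness results [4], and parallel algorithms for other linkages in low dimensions [3].

For maximal matching in the LOCAL model, [13] proves an $\Omega(\log d/\log\log d)$ bound, which Khoury and Schild [11] raised to $\Omega(\log d)$. These results concern a single scale. We use the indistinguishability theorem of [13] as a black box, in the form given by Coupette and Lenzen [5].

## 2 Preliminaries

Let $G$ have $n$ vertices, $m$ edges, weights in $(0,1]$ and maximum degree at most $d$. Non-edges have weight $0$. Unless stated otherwise, $0<\epsilon\le1$ and $0<t\le1/2$. The similarity of disjoint vertex sets is
$$w(X,Y)=\frac1{|X||Y|}\sum_{x\in X,\,y\in Y}w(xy).$$

The *cluster graph* joins the current clusters of positive similarity. Let $w_{\max}(X)$ be the largest similarity between $X$ and another current cluster. Let $\mathrm M(X)$ be the smallest similarity of a merge used to build $X$, with $\mathrm M(X)=\infty$ for singletons.

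A dendrogram is *$(1+\epsilon)$-approximate* if its merges can be ordered so that each is within a factor $1+\epsilon$ of the largest similarity at that time, and no positive similarity remains at the end.

**Definition 1 (Good merge [8]).** The *goodness* of merging $X$ and $Y$ is
$$\frac{\max(w_{\max}(X),w_{\max}(Y))}{\min(\mathrm M(X),\mathrm M(Y),w(X,Y))}.$$
The merge is *good* if its goodness is at most $1+\epsilon$.

The denominator equals $\mathrm M(X\cup Y)$. We use reducibility and Lemmas 1, 2 and 4 of [8].

**Fact 1.**

- (a) $w_{\max}(X)$ does not increase when other clusters merge, and $w_{\max}(X\cup Y)\le\max(w_{\max}(X),w_{\max}(Y))$.
- (b) After any sequence of good merges, $w_{\max}(X)\le(1+\epsilon)\mathrm M(X)$ for all $X$. In particular, merging a globally most similar pair is good.
- (c) Any sequence of good merges that leaves no positive similarity yields a $(1+\epsilon)$-approximate dendrogram.

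Thus every sequence of good merges extends to a $(1+\epsilon)$-approximate dendrogram. A cluster, and each of its vertices, is *unfinished* if $w_{\max}\ge t$. The task is to make good merges until nothing is unfinished.

A *round* of TeraHAC has three steps.

1. It partitions the current clusters.
2. It runs SubgraphHAC on each part. This subroutine sees the part and its incident edges. It makes only good merges inside the part, and leaves no merge of goodness below $1+\Theta(\epsilon)$ there.
3. It *prunes*, that is, deletes the clusters with $w_{\max}<t/(1+\epsilon)$.

## 3 StarHAC Algorithm

Define $\gamma$ by $(1+\gamma)^3=1+\epsilon$, and let $\theta_i=(1+\gamma)^{-i}$. Let $L$ be the least integer with $\theta_L<t$. Then $L=O(\ell)$, $\theta_L>t/(1+\epsilon)$ and $\theta_{L+1}>t/2$.

The *level* of a cluster $X$ is the integer $i\ge1$ with $\theta_i<w_{\max}(X)\le\theta_{i-1}$, or $\infty$ if $X$ is isolated. Levels never decrease, and unfinished clusters have level at most $L$. Edges at pruned clusters weigh less than $\theta_L$. Pruning therefore has no effect on the algorithm below, and we ignore it until Section 5.

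A good merge may use up all the slack in Fact 1(b). The resulting cluster then cannot merge with any neighbor whose $w_{\max}$ is even slightly larger than its own. We prevent this by rounding $w_{\max}$ up.

**Definition 2 (Safe merge).** Merging $X$ and $Y$ is *safe* if, for some $1\le i\le L$,
$$\max(w_{\max}(X),w_{\max}(Y))\le\theta_{i-1}\quad\text{and}\quad \mathrm M(X\cup Y)\ge\theta_{i+2}.$$

**Lemma 1.**

- (a) A safe merge is good, and stays safe when other clusters merge.
- (b) A merge of goodness at most $(1+\gamma)^2$ that involves an unfinished cluster is safe.
- (c) After any sequence of safe merges, each cluster $X$ of level $i$ has $\mathrm M(X)\ge\theta_{i+2}$.

*Proof.* Part (a) follows from $\theta_{i-1}/\theta_{i+2}=1+\epsilon$ and Fact 1(a).

For (b), let $i\le L$ be the smaller of the two levels. Then $\mathrm M(X\cup Y)>\theta_i/(1+\gamma)^2=\theta_{i+2}$.

For (c), a cluster created by a merge that is safe with index $j$ has $\mathrm M\ge\theta_{j+2}$, and its level is at least $j$ from then on. ∎

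At the start of a round we order the clusters by increasing size, breaking ties by identifier. For $i\le L$ define the convex function
$$\phi_i(x)=\frac{\max(x-\theta_{i+1},\,0)}{\theta_i-\theta_{i+1}}.$$

**Definition 3 (Arcs).** There is an *arc* $U\to C$ of level $i\le L$ if both clusters have level $i$, $U$ precedes $C$, and $w(U,C)>\theta_{i+1}$. Its *excess* is $\phi_i(w(U,C))$.

> **Algorithm 1: One round of StarHAC**
>
> 1. Every cluster independently becomes a *center* with probability $1/2$.
> 2. Every non-center $U$ with an outgoing arc independently picks one such arc $U\to C$, with probability proportional to its excess. If $C$ is a center, $U$ becomes a *member* of $C$.
> 3. Each center forms a part with its members. Every other cluster is a part by itself.
> 4. For each center $C$ in parallel, let $i$ be its level and set $X:=C$. Go through the members $U$ of $C$ in order. If $w(U,X)>\theta_{i+1}$, merge $U$ into $X$.
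> 5. Within each part, make safe merges in any order until none is left.

The *batched variant* omits Step 5. In Step 4, it merges $U$ into $X$ exactly when the members preceding $U$ have total size at most $\gamma|C|$.

**Lemma 2.** In both variants, all merges are safe.

*Proof.* Consider Step 4 in a part of level $i$. By Lemma 1(c), its clusters start with $w_{\max}\le\theta_{i-1}$ and $\mathrm M\ge\theta_{i+2}$. A merge of two such clusters at similarity at least $\theta_{i+2}$ is safe and preserves both bounds.

In Algorithm 1 the similarity exceeds $\theta_{i+1}$. In the batched variant $|X|\le(1+\gamma)|C|$ at the time of the merge, so
$$w(U,X)\ge w(U,C)\,|C|/|X|>\theta_{i+2}.$$
Step 5 is safe by definition. By Lemma 1(a), the merges of different parts can be interleaved arbitrarily. ∎

By Lemmas 1 and 2, Steps 4 and 5 meet the specification of SubgraphHAC on unfinished clusters. We next bound the size of a part. Let $\Delta=\min(n,2d/t)$.

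**Lemma 3.** For any cluster $X$, the clusters $Y$ with $w(X,Y)>\theta_{L+1}$ have total size at most $\Delta$. Consequently:

- (a) A cluster of level at most $L$ has at most $\Delta$ vertices, and its part has at most $2\Delta$.
- (b) If $X$ has level $j\le i\le L$, then $\sum_Y\phi_i(w(X,Y))\le2^{i-j+2}\Delta$.

*Proof.* The edges leaving $X$ weigh at most $d|X|$ in total, and each such $Y$ receives more than $(t/2)|X||Y|$ of this weight. This proves the first statement.

A cluster of level at most $L$ is one of the clusters counted for its most similar neighbor. All members of a center are counted for that center. This gives (a).

For (b), at most $\Delta$ terms are nonzero. Each is at most
$$\phi_i(\theta_{j-1})=\sum_{h=0}^{i-j+1}(1+\gamma)^h\le2^{i-j+2}.\qquad∎$$

## 4 Bounding the Number of Rounds

For $i\le L$, let $\Phi_i$ be the sum of $\phi_i(w(X,Y))$ over unordered pairs of clusters that both have level at most $i$. Let $A_i$ be the total excess of the arcs of level $i$. With $\Lambda=64\Delta$, put
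$$\Psi=\sum_{i=1}^L\Lambda^{L-i}\Phi_i,\qquad A=\sum_{i=1}^L\Lambda^{L-i}A_i.$$

Primes denote values after a round. Let $\alpha=1/2$ for Algorithm 1, and $\alpha=\gamma/(1+\gamma)\le 1/2$ for the batched variant. We first show that a round removes a fixed share of the excess.

**Lemma 4.** $\mathbb E[\Phi_i']\le\Phi_i-\alpha A_i/8$ for every $i\le L$.

*Proof.* Consider an arc $U\to C$ of level $i$ from a non-center to a center. Let $C^U$ be the value of $X$ in Step 4 after all members of $C$ that precede $U$ have been processed. This is defined whether or not $U$ picks the arc.

Call the arc *welcome* if $U$ would pass the test in Step 4 at that moment, and *refused* otherwise. This status does not depend on the choice made by $U$. Call $U$ *absorbed* if it picks a welcome arc. Call any arc of level $i$ *hit* if it is refused or its tail is absorbed. We claim that
$$\Phi_i'\le\Phi_i-\alpha\cdot(\text{total excess of the hit arcs}).\tag{1}$$

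All clusters in a part have the same level. By Fact 1(a), a new cluster of level at most $i$ is therefore a union of old clusters of level at most $i$.

Fix two such new clusters $X\ne Y$. The set $X\times Y$ is partitioned into blocks $P\times Q$, where $P\subseteq X$ and $Q\subseteq Y$ are old clusters. Convexity gives
$$\phi_i(w(X,Y))\le\sum_{P\times Q}\frac{|P||Q|}{|X||Y|}\,\phi_i(w(P,Q)).\tag{2}$$
Every old pair appears for at most one pair $\{X,Y\}$, with coefficient at most $1$. So (1) follows if each hit arc has coefficient at most $1-\alpha$ or can be dropped from the sum.

An absorbed cluster is merged with a center at least as large as itself. Its arcs therefore have coefficient at most $1/2$.

In the batched variant, a center with a refused arc has merged a prefix of its members of total size more than $\gamma|C|$. The arc then has coefficient at most $1/(1+\gamma)=1-\alpha$.

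In Algorithm 1 we coarsen the partition before applying convexity. For each refused arc $U\to C$ with $C\subseteq X$ and $U\subseteq Y$, use $C^U\times U$ as a single block. Likewise use $U'\times C'^{\,U'}$ for each refused arc $U'\to C'$ with $U'\subseteq X$ and $C'\subseteq Y$.

These blocks are disjoint. Each of $X$ and $Y$ contains at most one center, so two blocks of the same kind have different tails. An overlap between blocks of different kinds requires $U'\subseteq C^U$ and $U\subseteq C'^{\,U'}$. Since $U$ and $U'$ are non-centers, each would then precede the other.

By the definition of refusal, $\phi_i$ vanishes on the similarity of each new block. Thus (2) holds with the refused arcs omitted, which proves (1).

Now fix a cluster $U$ of level $i$ whose outgoing arcs have total excess $a>0$. Condition on all coins, with $U$ a non-center, and on the choices of all other clusters. Let $x$ and $y$ be the total excess of its refused arcs and of its welcome arcs. Then $U$ is absorbed with probability $y/a$. The expected excess of its hit arcs is
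$$x+\frac ya(a-x)\ \ge\ \max(x,y)\ \ge\ \frac{x+y}2.$$
Each arc goes from a non-center to a center with probability $1/4$. The unconditional expectation is therefore at least $a/8$. Summing over $U$ and using (1) completes the proof. ∎

Pairs that involve a cluster of smaller level count in $\Phi_i$ but are not arcs of level $i$. The next lemma charges them to that cluster. This is why the levels need no synchronization.

**Lemma 5.** At all times $\Psi\le2A$, and at most $2\Delta\Psi$ vertices lie in clusters of level at most $L$. Initially $\Psi\le n\Lambda^L$.

*Proof.* Let $n_j$ be the number of clusters of level $j\le L$. Each has a neighbor at similarity above $\theta_j$. That neighbor has level at most $j$, and the pair contributes at least $1$ to $\Phi_j$. Hence $n_j\le2\Phi_j$. Together with Lemma 3(a), this gives the bound on the number of vertices.

A pair that contributes to $\Phi_i$ but not to $A_i$ contains a cluster of some level $j<i$. By Lemma 3(b),
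$$\Phi_i\le A_i+\sum_{j<i}2^{i-j+2}\Delta n_j\le A_i+8\Delta\sum_{j<i}2^{i-j}\Phi_j.$$
Multiply by $\Lambda^{L-i}$ and sum over $i$. Since $\sum_{h\ge1}(2/\Lambda)^h\le4/\Lambda$, we get
$$\Psi\le A+\frac{32\Delta}{\Lambda}\Psi=A+\frac\Psi2.$$

Finally, Lemma 3(b) gives $\Phi_i\le2^{i+1}\Delta n$. So $\Psi\le2\Delta n\Lambda^L\cdot4/\Lambda\le n\Lambda^L$. ∎

Lemmas 4 and 5 give $\mathbb E[\Psi']\le(1-\alpha/16)\Psi$. After $r$ rounds, therefore,
$$\mathbb E[\text{number of unfinished vertices}]\le2\Delta\,(64\Delta)^L\,e^{-\alpha r/16}\,n.\tag{3}$$
With $\alpha=1/2$ we obtain the main result of this section.

**Theorem 1.** StarHAC makes only good merges, and each part in which it merges has at most $4d/t$ input vertices. For every $\delta\in(0,1)$, after
$$O\big(\epsilon^{-1}\log(1/t)\log(d/t)+\log(1/\delta)\big)$$
rounds the expected number of unfinished vertices is at most $\delta n$. In particular, with high probability StarHAC terminates within $O(\epsilon^{-1}\log(1/t)\log(d/t)+\log n)$ rounds.

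The last statement follows by taking $\delta=1/\mathrm{poly}(n)$ and applying Markov's inequality.

### 4.1 Computing the Entire Dendrogram

Without a threshold, a star need not fit on one machine. The batched variant avoids this problem because its test is a prefix sum. As usual, we assume that a sum of weights fits in $O(1)$ words.

**Theorem 2.** Let the weights lie in $[1/W,1]$ and let $\sigma>0$ be a constant. With high probability, a $(1+\epsilon)$-approximate dendrogram can be computed in $O(\epsilon^{-2}\log(nW)\log n)$ MPC rounds, using $O(n^\sigma)$ words per machine and $O(n+m)$ words in total. For constant $\epsilon$ and $W=\mathrm{poly}(n)$, the same algorithm has $\tilde O(n+m)$ work and $O(\log^3n)$ depth on a PRAM.

*Proof.* Run the batched variant with $t=1/(Wn^2)$. Every positive similarity is at least $t$, so on termination Fact 1(c) applies. We have $L=O(\epsilon^{-1}\log(nW))$, $\Delta\le n$ and $\alpha=\Theta(\epsilon)$. The number of rounds now follows from (3).

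Store the cluster graph as an edge list with total edge weights and cluster sizes. A round then consists of the following operations.

- Levels are maxima over adjacency lists.
- Step 2 uses a prefix sum over each list of outgoing arcs.
- Step 4 sorts the members by center and order, and takes prefix sums of their sizes. Each accepted member contributes one dendrogram node, and consecutive accepted members of a center give consecutive ancestors.
- Contraction relabels the edges and adds up parallel ones.

This is a constant number of sorts and segmented prefix computations. Each takes $O(1/\sigma)$ MPC rounds [9], or near-linear work and $O(\log n)$ depth. ∎

## 5 A Lower Bound for Local Algorithms

**Definition 4 (Local algorithm).** Give every vertex an independent random string, which also serves as its identifier. An algorithm is *$\rho$-local* if it makes only good merges, prunes after each round, and satisfies the following. The merges in which a cluster takes part during a round, and the state it passes on, are determined by its $\rho$-hop neighborhood in the cluster graph. This neighborhood includes all weights, states and random strings found there.

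There is no limit on computation or on the size of states. The algorithm may know $n$, $d$, $\epsilon$ and $t$. StarHAC is $O(1)$-local, and so is TeraHAC with the partition of [16].

We first build a graph in which two kinds of vertices look the same up to a large distance. We then show that the clustering must treat them differently.

### 5.1 Stacking Cluster Trees

A *template* is a finite set of *types*. Each type $a$ has a layer and a positive rational size $\nu(a)$. Nonnegative integers $\deg(a,b)$ satisfy $\nu(a)\deg(a,b)=\nu(b)\deg(b,a)$. They specify how many neighbors of type $b$ a vertex of type $a$ should have.

Write $a\equiv_0b$ if $a$ and $b$ lie in the same layer. Write $a\equiv_{s+1}b$ if, in addition, they have the same total degree into each class of $\equiv_s$. Each relation refines the preceding one.

Unfolding the template from a type gives a rooted tree whose vertices are labeled by layer. It is standard that $a\equiv_sb$ exactly when their trees are isomorphic to depth $s$ [1, 12].

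**Fact 2 ([13]; see [5, Definitions 3.3 and 3.4, Theorem 3.1]).** For integers $k\ge1$ and $\beta\ge2(k+1)$, there is a one-layer template with integer sizes $z_c$, degrees $\kappa(c,c')$, and two types $c_0,c_1$ such that:

- (a) $z_{c_0}=\beta^{k+1}=\beta z_{c_1}$, and $\sum_{c\ne c_0}z_c\le\frac{2(k+1)}\beta z_{c_0}$.
- (b) $\kappa(c_0,c_0)=0$ and $\kappa(c_0,c_1)=1$. Every type has total degree $\kappa(c)\le\beta^{k+1}$.
- (c) $c_0\equiv_kc_1$.

The types form a tree of depth $k+1$ rooted at $c_0$. Each has at most $k+1$ children, and a child is $\beta$ times smaller than its parent, which gives (a). We write $\approx_u$ for the relation $\equiv_u$ of this template.

Fix $k,H\ge1$ and set
$$\beta=20(k+1),\quad\lambda=\frac1{20\beta},\quad Q=\frac8{\lambda^2},\quad Z=\sum_cz_c,\quad D=Q\beta^{k+1},\quad F=QZ,\quad\omega=\frac{z_{c_1}}{4Z}.$$
Note that $Z\le1.1\,z_{c_0}$ and that $\beta$ divides $Q$. Our template has layers $1,\dots,H$ and three kinds of types.

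- *Real* types $R(i,c)$ for $1\le i\le H$, of size $z_c\omega^i$.
- *Padding* types $P(i,c)$ for $2\le i\le H$, of size $\beta z_c\omega^i$.
- *Chain* types. Every real or padding type of a layer $j<H$, other than $R(j,c_0)$ and $R(j,c_1)$, starts its own chain with one type in each later layer. Each chain type is a quarter of the size of its predecessor.

We call $c$ the *index* of $R(i,c)$ and $P(i,c)$. All degrees not listed below are zero.

| $a$ | $b$ | $\deg(a,b)$ | $\deg(b,a)$ |
|---|---|---|---|
| $R(i,c)$ | $R(i,c')$ | $Q\kappa(c,c')$ | $Q\kappa(c',c)$ |
| $R(i,c)$ | $P(i,c)$ | $D-Q\kappa(c)$ | $(D-Q\kappa(c))/\beta$ |
| $P(i,c)$ | itself | $D-(D-Q\kappa(c))/\beta$ | same |
| $R(i,c_1)$ | $R(i+1,c)$ | $Qz_c$ | $4F$ |
| $R(i,c_0)$ | $P(i+1,c)$ | $Qz_c$ | $4F$ |
| predecessor of $b$ | chain type | $F$ | $4F$ |
| chain type | itself | $D$ | same |

These degrees are consistent with the sizes. Every type outside the last layer has $F$ neighbors in the next layer. Every type outside the first layer has $4F$ neighbors in the previous layer and $D$ in its own.

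Thus only the first layer is irregular. The next lemma says that news of this irregularity is delayed by $k$ steps in every layer.

**Lemma 6.** $R(H,c_0)\equiv_sR(H,c_1)$ for $s=H(k+1)-1$.

*Proof.* Fix a layer $f$. A type is *$f$-current* if it is a real or padding type of a layer at least $f$, or lies on the chain of such a type. We assign each $f$-current type a *source*. A real or padding type of layer $f$ is the source of itself and of its chain. Every other $f$-current type has source $R(f,c_0)$.

Any two sources are *$0$-alike*. For $u\ge1$, two sources are *$u$-alike* if both are real or both are padding, and their indices are related by $\approx_u$.

By Fact 2(c), $R(f,c_0)$ and $R(f,c_1)$ are $k$-alike. The table therefore gives the following property.

> $(*)$ Let $a$ be $f$-current and let $b$ be an adjacent type in a layer at least $f$, where $a$ and $b$ are not both in layer $f$. Then $b$ is $f$-current, and their sources are $k$-alike.

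We prove the following by lexicographic induction on $(f,u)$, for $0\le u\le k$.

> $S(f,u)$: two $f$-current types in the same layer with $u$-alike sources are related by $\equiv_{(f-1)(k+1)+u}$.

The statement $S(1,0)$ is trivial. Assume $S(f,u)$, and let $s=(f-1)(k+1)+u$.

First let $a,b$ be $f$-current types in a layer $i>f$, with $u$-alike sources. By $(*)$ and $S(f,u)$, within each of the layers $i-1$, $i$ and $i+1$, all neighbors of $a$ and $b$ lie in a single class of $\equiv_s$. Their numbers agree, so $a\equiv_{s+1}b$.

If $u=k$, this proves $S(f+1,0)$, because every $(f+1)$-current type is $f$-current with source $R(f,c_0)$. If $u<k$, it proves $S(f,u+1)$ outside layer $f$.

It remains to treat $u<k$ and two $(u+1)$-alike types $a,b$ of layer $f$, with indices $c\approx_{u+1}c'$.

- Their neighbors in layer $f+1$ lie in one class of $\equiv_s$, again by $(*)$.
- Their neighbors in layer $f-1$ all have one type. It is $R(f-1,c_1)$ if $a,b$ are real, and $R(f-1,c_0)$ otherwise.
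- Within layer $f$ they have equally many real neighbors and equally many padding neighbors, since $\kappa(c)=\kappa(c')$. If $a,b$ are real, their real neighbors are distributed identically over the classes of $\approx_u$. In all other cases the neighbors of $a$ have index $c$ and those of $b$ have index $c'$, and $c\approx_uc'$.

By $S(f,u)$, the types $a$ and $b$ have the same degree into every class of $\equiv_s$. This proves $S(f,u+1)$. The lemma is a case of $S(H,k)$. ∎

We need a graph that follows the template, has no short cycles, and expands. A random graph does this, and we give the proof in the Appendix. The notation $O(1)$ refers to $N\to\infty$ with all other parameters fixed.

**Lemma 7.** For every $g$ and infinitely many $N$, there is a simple graph of girth greater than $g$, with $N\nu(a)$ vertices of each type $a$, such that:

- (a) Each vertex of type $a$ has at most $\deg(a,b)$ neighbors of type $b$. Equality holds for all $b$ at all but $O(1)$ vertices.
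- (b) If $a\ne b$ and $\deg(a,b),\deg(b,a)\ge Q$, then any $\lambda$ fraction of type $a$ and any $\lambda$ fraction of type $b$ are joined by an edge.

Take $g=2H(k+1)+2$ and call this graph the *core*. From now on we identify a type with its set of vertices.

Assume $\epsilon\le1/10$. Let $q=1+2\epsilon$ and $\mu_i=q^{-2(i-1)}$. Edges within layer $i$ get weight $\mu_i$, and edges between layers $i$ and $i+1$ get weight $\mu_i/q$.

### 5.2 Stable Matchings in the Core

A matching is *stable* if every edge has an endpoint that is matched by an edge of at least the same weight. A vertex of layer $i$ is *free* if it is not matched to a vertex of layer $i-1$ or $i$.

**Lemma 8.** In every stable matching of the core and for every $i$, at least $3/4$ of $R(i,c_0)$ is free, and less than a $\lambda$ fraction of $R(i,c_1)$ is free.

*Proof.* By stability, no two free vertices of one layer are adjacent. By Lemma 7(b), the first statement for layer $i$ therefore implies the second. We prove the first by induction.

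In layer 1, a non-free vertex of $R(1,c_0)$ is matched to a real vertex of another type. There are at most $|R(1,c_0)|/10$ of those.

Assume both statements for layer $i$. Let $p$ be the number of real vertices in layer $i+1$. That layer has $\beta p$ padding vertices, and
$$|R(i,c_1)|=4p,\qquad|R(i,c_0)|=4\beta p.$$

The only neighbors of $R(i,c_0)$ in layer $i+1$ are padding vertices. So at most a quarter of $R(i,c_0)$ is matched into layer $i+1$, and at least half of it is unmatched.

By stability, a padding vertex adjacent to an unmatched vertex of layer $i$ is matched into layer $i$. Apply Lemma 7(b) to each padding type. It shows that fewer than $\lambda\beta p$ padding vertices of layer $i+1$ are not matched into layer $i$.

The partner of a non-free vertex of $R(i+1,c_0)$ is one of these padding vertices, a free vertex of $R(i,c_1)$, or a real vertex of another type in layer $i+1$. We have $(\beta+4)\lambda\le1/10$ and $p\le1.1\,|R(i+1,c_0)|$. The number of possible partners is thus at most
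$$\lambda\beta p+4\lambda p+0.1\,|R(i+1,c_0)|\le0.21\,|R(i+1,c_0)|.\qquad∎$$

### 5.3 From Matchings to Clusterings

In HAC, matched pairs keep merging. They could disturb later layers, or form long clusters that carry information quickly. We add a gadget that removes them.

Assume $t\le1/4$, and let $H$ be the largest integer with $3\mu_H/8\ge t$. For a core vertex $x$ in layer $i$, write $\mu_x=\mu_i$. Give $x$ a private *sink*, which is a clique of $B=\lceil4/t\rceil$ vertices with unit weights. Join each sink vertex to its *owner* $x$ by an edge of weight $3\mu_x/4$. Call the resulting graph $G^*$.

A cluster is a *single* if it is one core vertex, and a *pair* if it is two adjacent core vertices. It is *inert* if it has at least $B$ vertices and $w_{\max}\le t/2$.

**Lemma 9.** Apply any sequence of good merges and pruning steps to $G^*$.

- (a) Every cluster is a single, a pair, a subset of a sink, or inert. A single is unfinished, and can merge only with another single or with its own sink.
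- (b) If no cluster is unfinished at the end, then the merges between two singles form a stable matching of the core.

*Proof.* We prove (a) by induction, together with the following invariant. Each sink is a union of clusters, unless it lies within an inert cluster and its owner also lies in an inert cluster. Inert clusters stay inert, and we continue to count them after they are pruned.

The invariant gives three bounds.

- A single $x$ has $w_{\max}\ge3\mu_x/4$, and a pair containing $x$ has $w_{\max}\ge3\mu_x/8\ge t$.
- A proper subset of a sink has $w_{\max}=1$.
- A whole sink has $w_{\max}\ge t$ if its owner is in a single or a pair. Otherwise it is inert.

So every non-inert cluster has $w_{\max}\ge t$. It is not pruned, and it has no good merge with an inert cluster.

Three further kinds of merges are not good. Recall that core edges at $x$ weigh at most $q\mu_x\le1.2\mu_x$, and that the core has no cycles of length 3 or 4.

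- A proper subset of a sink has similarity at most $3/4$ to any cluster outside the sink. The goodness is at least $4/3$.
- A single $x$ and a pair are joined by at most one edge, so their similarity is at most $0.6\mu_x$. The goodness is at least $5/4$.
- Two pairs are joined by at most one edge. If $x$ is an endpoint of it, their similarity is at most $0.3\mu_x$. The goodness is again at least $5/4$.

The remaining merges join two subsets of one sink, two singles, two inert clusters, or a whole sink and the single or pair containing its owner. In the last case, the result has more than $B$ vertices, of which at most two have edges leaving it. Its $w_{\max}$ is at most $2/B\le t/2$, so it is inert. Each case preserves (a) and the invariant.

For (b), take a core edge $xy$. Consider the first merge involving either endpoint, say $x$. It is good, so its similarity is at least
$$\frac{w(xy)}{1+\epsilon}\ \ge\ \frac{\mu_x}{1.2\cdot1.1}\ >\ \frac{3\mu_x}4.$$
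Hence $x$ merges with a single, along an edge of weight at least $w(xy)/(1+\epsilon)$. Core weights are powers of $q>1+\epsilon$, so this weight is at least $w(xy)$. ∎

We can now prove the lower bound.

**Theorem 3.** There are constants $c,d_0>0$ with the following property. Let $\epsilon\le1/10$, $t\le1/4$ and $d\ge\max(d_0,10/t)$. There are arbitrarily large graphs of maximum degree at most $d$ on which, for every $\rho\ge1$, every $\rho$-local algorithm that runs for
$$r\le c\cdot\frac{\ln(1/t)}{\epsilon\rho}\cdot\frac{\log d}{\log\log d}$$
rounds leaves an expected fraction of at least $d^{-\ell}$ of the vertices unfinished. Moreover, with probability at least $1/2$ it has not terminated.

*Proof.* Choose the largest $k$ with $20800\,\beta^{k+3}\le d/2$. Then $k=\Theta(\log d/\log\log d)$. The maximum degree of $G^*$ is at most
$$D+5F+B\le20800\,\beta^{k+3}+5/t\le d.$$
The choice of $H$ gives $H=\Omega(\ell)$ and $H+1\le2+\ell/3\le\ell$. Let $s=H(k+1)-1$.

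Inert clusters are pruned after each round. By Lemma 9(a), every surviving cluster has diameter at most 1 in $G^*$. So $\rho$ hops in the cluster graph span at most $2\rho+1$ hops in $G^*$. By induction, what happens to a vertex in $r$ rounds is determined by its ball of radius $O(\rho r)$ and the random strings in that ball. For small enough $c$, this radius is at most $s$.

By Lemmas 6 and 7, all but $O(1)$ vertices of $R(H,c_0)\cup R(H,c_1)$ have isomorphic weighted balls of radius $s$. Here we use that weights and sinks depend only on layers.

After $r$ rounds, each of these vertices is in one of three situations: its first merge was with a single, its first merge was with its sink, or it is still a single. The respective probabilities $p_1,p_2,p_3$ are the same for all of them.

For the analysis, continue the run by merging globally most similar pairs until nothing is unfinished. These merges are good by Fact 1(b), so Lemma 9(b) yields a stable matching. In layer $H$, a vertex is free exactly when it is unmatched.

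Vertices in the first situation are matched, so Lemma 8 for $R(H,c_0)$ gives $p_1\le1/4+o(1)$. Vertices in the second are unmatched, so Lemma 8 for $R(H,c_1)$ gives $p_2\le\lambda+o(1)$. Hence $p_3\ge2/3$ for large $N$.

In expectation, then, at least half of $R(H,c_0)$ is unfinished. In particular, some vertex is unfinished with probability at least $1/2$.

Each layer is a quarter of the size of the preceding one, so $G^*$ has at most $\frac43(B+1)Z\omega N$ vertices. We have $\omega\ge1/(4.4\beta)\ge1/d$ and $B+1\le d$. The expected unfinished fraction is therefore at least
$$\frac12\cdot\frac{z_{c_0}\omega^H}{\frac43(B+1)Z\omega}\ \ge\ \frac{d^{-H}}3\ \ge\ d^{-\ell}.\qquad∎$$

In this range $\log(d/t)=O(\log d)$. Theorem 1 with $\delta=d^{-\ell}/2$ gives $O(\ell\log d)$ rounds, which matches Theorem 3 for $\rho=O(1)$ up to the factor $\log\log d$.

## 6 A Lower Bound for Affinity Partitioning

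In affinity partitioning, each cluster marks its heaviest edge, and the parts are the components of the marked edges. These parts can have large diameter, so Theorem 3 does not cover them. We consider SubgraphHAC as given in Algorithm 2 of [8], which always makes a merge of smallest goodness.

**Theorem 4.** For every $k\ge1$ there is a graph with $4k$ vertices, $2k^2$ edges and weights in $[3/4,1]$ on which TeraHAC with affinity partitioning takes at least $k$ rounds, for all $\epsilon\le1/2$ and $t\le3/4$.

*Proof.* The graph is bipartite. One side has the vertices $a_i,a_i'$ and the other has $b_i,b_i'$, for $1\le i\le k$. Let $\eta=1/(8k)$.

- The *partner* edges $a_ib_i'$ and $b_ia_i'$ have weight $1-(2i-1)\eta$.
- For $j>i$, the edges $a_ib_j$, $a_ib_j'$, $b_ia_j$ and $b_ia_j'$ have weight $1-2i\eta$.

We show by induction that at the start of round $i\le k$, the vertices of index at least $i$ are singletons. Call them *live*. We also show that every other cluster is *balanced*, meaning that it has equally many vertices on both sides.

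A live vertex has $w_{\max}\ge3/4$ through its partner. Its similarity to a balanced cluster is below $1/2$. So it marks an edge to a live vertex, and it has no good merge with a balanced cluster.

The edges marked by live vertices form two stars. One has center $b_i$ and leaves $a_i'$ and $a_j,a_j'$ for $j>i$. The other is its mirror image, with center $a_i$. Every cluster marks at most one edge and no live vertex marks an edge leaving its star. The two stars therefore lie in different parts.

In the part of $b_i$, every edge between live vertices is incident to $b_i$. The edge $b_ia_i'$ has goodness $1$ and the others have larger goodness, so $b_i$ merges with $a_i'$.

The remaining live vertices of this part are pairwise non-adjacent, and their partners lie in the other part. None of them merges in this round. The other part behaves symmetrically, which completes the induction. ∎

The implementation in [8] splits parts that exceed ten million edges. For $k=1000$ the whole graph is below this limit, and it needs 1000 rounds on 4000 vertices.

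## 7 Conclusion

With a random star partition, the good merges of TeraHAC yield a round bound in which the graph size appears only additively. The remaining term is nearly optimal for local algorithms. The same potential gives a faster parallel algorithm for the entire dendrogram. We have not optimized constants or evaluated StarHAC empirically.

Two gaps remain. The first is the $\log\log d$ factor between Theorems 1 and 3. The second concerns general MPC algorithms, to which Theorem 3 does not apply. The roots of the dendrogram are the connected components, so the standard connectivity conjecture implies that $\Omega(\log n)$ rounds are needed with strongly sublinear memory. We do not know whether the $O(\log^2n)$ bound of Theorem 2 can be lowered to match.

## A Missing Proofs

*Proof of Lemma 7.* Choose $N$ so that every $n_a=N\nu(a)$ is an even integer. Give each vertex of type $a$ exactly $\deg(a,b)$ half-edges directed at type $b$. For each unordered pair of types, including $a=b$, pair up the corresponding half-edges uniformly at random.

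There are $O(N^j)$ possible cycles of length $j$, and each appears with probability $O(N^{-j})$. Loops and parallel edges count as cycles of length 1 and 2. By Markov's inequality, with probability at least $1/2$ there are only $O(1)$ cycles of length at most $\max(g,2)$.

Let $a,b$ be as in (b). The number of edges between them is
$$E=n_a\deg(a,b)=n_b\deg(b,a)\ge Q(n_a+n_b)/2.$$
Fix a subset of each of the two types, of density at least $\lambda/2$. Expose the partners of the half-edges of the first subset one at a time. The probability that none lies in the second subset is at most
$$(1-\lambda/2)^{\lambda E/2}\le e^{-\lambda^2E/4}\le e^{-(n_a+n_b)}.$$
There are at most $2^{n_a+n_b}$ choices of subsets. So with probability $1-o(1)$, every such choice, for every such pair of types, spans an edge.

For large $N$, some outcome has both properties. Delete one edge from each of its short cycles. This affects $O(1)$ vertices, which gives (a) and the girth bound. A set of density $\lambda$ still has density at least $\lambda/2$ after the affected vertices are removed from it, which gives (b). ∎
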